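# Differences of Maximal Monotone Graphs and Quasi-Reflexivity

Claude

*Autonomous unpublished manuscript*

Let $S$ and $T$ be maximal monotone operators on a Banach space $X$. Zălinescu asked, for reflexive $X$, whether the difference of the domains of the Fitzpatrick functions associated with $\operatorname{gph}S-\operatorname{gph}(-T)$ has nonempty strong relative interior whenever the convex hull of $\operatorname{gph}S-\operatorname{gph}(-T)$ does. Yao gave a positive answer by showing that the two sets then have the same closed affine hull. We determine how far these results extend. Zălinescu's implication holds for all $S$ and $T$ if and only if $X$ is quasi-reflexive. In every other Banach space it fails for a pair whose graph difference is a closed linear subspace. Moreover, the largest possible codimension of one closed affine hull in the other is exactly $\dim X^{**}/X\in\{0,1,\dots,\infty\}$, so Yao's equality characterizes reflexivity.

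We work in an arbitrary real Banach space $X$, regarded as a subspace of $X^{**}$. Dimensions take values in $\{0,1,\dots,\infty\}$, and $d(X):=\dim X^{**}/X$. The space $X$ is *quasi-reflexive* when $d(X)<\infty$. For $z=(x,x^*)$ and $w=(u,u^*)$ in $Z:=X\times X^*$ put
$$c(z):=\langle x,x^*\rangle,\qquad z\cdot w:=\langle x,u^*\rangle+\langle u,x^*\rangle .$$
The Fitzpatrick function of a monotone operator $S:X\rightrightarrows X^*$ is
$$\varphi_S(z):=\sup\{z\cdot w-c(w)\mid w\in\operatorname{gph}S\},$$
and $\widehat{\varphi_S}(x,x^*):=\varphi_S(x,-x^*)$. We write $\mathfrak M(X)$ for the set of maximal monotone operators. If $S\in\mathfrak M(X)$, then $\varphi_S\ge c$, with equality on $\operatorname{gph}S$ (see [4]).

The symbols $\operatorname{co}$, $\operatorname{aff}$, $\overline{\operatorname{aff}}$, $\operatorname{core}$ and $\operatorname{icr}$ stand for the convex hull, affine hull, closed affine hull, algebraic interior and relative algebraic interior. The strong relative interior ${}^{ic}C$ equals $\operatorname{icr}C$ if $\operatorname{aff}C$ is closed, and is empty if not. Topological terms refer to the norm unless stated otherwise. Finally, $\mathbb N:=\{1,2,\dots\}$ and $\sigma_+:=\max\{\sigma,0\}$.

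For $S,T\in\mathfrak M(X)$ consider the sets
$$D(S,T):=\operatorname{gph}S-\operatorname{gph}(-T),\qquad \Phi(S,T):=\operatorname{dom}\varphi_S-\operatorname{dom}\widehat{\varphi_T}.$$
The second is convex and contains the first. Let $\delta(S,T)$ be the codimension of $\overline{\operatorname{aff}}\,D(S,T)$ in $\overline{\operatorname{aff}}\,\Phi(S,T)$.

For reflexive $X$, Zălinescu [12, Cor. 7] proved that $D(S,T)$, its convex hull and $\Phi(S,T)$ have the same core. He asked whether
$$ {}^{ic}\big(\operatorname{co}D(S,T)\big)\ne\emptyset\quad\Longrightarrow\quad{}^{ic}\Phi(S,T)\neq\emptyset. \tag{1}$$
Yao [11, Ths. 2.4, 2.7], also for reflexive $X$, showed that $\delta(S,T)=0$ and deduced (1). Without reflexivity, Rocco and Martínez-Legaz [8] obtained related surjectivity results for operators of type (D). Here no restriction is placed on the operators. Proposition 2 below extends Yao's result, and Theorems 6 and 7 show that this extension is optimal in each individual Banach space.

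In all our examples $T$ is the zero operator $O$. Since $\operatorname{gph}O=\operatorname{dom}\varphi_O=X\times\{0\}$, we have
$$D(S,O)=X\times\operatorname{Im}S,\qquad \Phi(S,O)=X\times C_S, \tag{2}$$
where $\operatorname{Im}S$ is the range of $S$ and $C_S$ is the projection of $\operatorname{dom}\varphi_S$ onto $X^*$.

The first lemma isolates the part of Yao's argument that needs no reflexivity; see the proof of [11, Th. 2.4], which uses [9, Lemma 20.4].

**Lemma 1.** *Let $S,T\in\mathfrak M(X)$, $w\in Z$ and $\alpha\in\mathbb R$. If $z\cdot w\le\alpha$ for all $z\in D(S,T)$, then $z\cdot w\le\alpha$ for all $z\in\Phi(S,T)$.*

**Proof.** Write $w=(u,u^*)$ and $w':=(u,-u^*)$, so that
$$(x-y,x^*+y^*)\cdot w=(x,x^*)\cdot w+(y,y^*)\cdot w'. \tag{3}$$
Hence $\alpha_1:=\sup_{z\in\operatorname{gph}S}z\cdot w$ and $\alpha_2:=\sup_{z\in\operatorname{gph}T}z\cdot w'$ are finite and satisfy $\alpha_1+\alpha_2\le\alpha$. For $z\in\operatorname{dom}\varphi_S$ and $t>0$,
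$$c(z)+t\,z\cdot w+t^2c(w)=c(z+tw)\le\varphi_S(z+tw)\le\varphi_S(z)+t\alpha_1 .$$
It follows that $c(w)\le0$. The same reasoning for $T$ gives $-c(w)=c(w')\le0$. Thus $c(w)=0$, and dividing by $t\to\infty$ we get $z\cdot w\le\alpha_1$ on $\operatorname{dom}\varphi_S$. Likewise $z\cdot w'\le\alpha_2$ on $\operatorname{dom}\varphi_T$. Now use (3) again. □

**Proposition 2.** *For all $S,T\in\mathfrak M(X)$ one has $\delta(S,T)\le d(X)$. If $\delta(S,T)<\infty$, in particular if $X$ is quasi-reflexive, then (1) holds.*

**Proof.** Write $D$ and $\Phi$ for the two sets and fix $a\in\operatorname{co}D$. Let $L\subset L'$ be the closed linear spans of $D-a$ and $\Phi-a$. The functionals $z\mapsto z\cdot w$ with $w\in Z$ form the subspace $Z_0:=X^*\times X$ of $Z^*=X^*\times X^{**}$, which has codimension $d(X)$. Lemma 1, applied to $\pm w$, gives $L^\perp\cap Z_0\subset L'^\perp$. Therefore
$$\delta(S,T)=\dim L'/L=\dim L^\perp/L'^\perp\le d(X).$$

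Assume now that $\delta(S,T)<\infty$ and $a\in{}^{ic}(\operatorname{co}D)$. Then $\operatorname{span}(D-a)=L$. The space $\operatorname{span}(\Phi-a)$ is a finite-dimensional extension of $L$, so it is closed. Hence $\operatorname{aff}\Phi=a+L'$.

Let $\pi:L'\to L'/L$ be the quotient map. The convex set $\pi(\Phi-a)$ contains $0$ and spans the finite-dimensional space $L'/L$. It therefore has an interior point $\pi(b-a)$ with $b\in\Phi$. Given $z\in L'$, there are $\varepsilon>0$ and $l\in L$ with $b+\varepsilon z+l\in\Phi$. For all small $\theta>0$, both $b+\theta(\varepsilon z+l)$ and $a-\theta l$ belong to $\Phi$. So does their midpoint $\frac12(a+b)+\frac12\theta\varepsilon z$. Thus $\frac12(a+b)\in{}^{ic}\Phi$. □

For the converse we need operators whose range is an entire closed subspace, because the hypothesis of (1) is algebraic. They will be built from the following map. For $s\in c_0$ set
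$$r_k(s):=\sup_{i\ge k}|s_i|,\qquad M(s)_k:=\big(r_k(s)-r_{k+1}(s)\big)\operatorname{sgn}s_k .$$
On nonincreasing sequences, $M$ inverts the tail operator $\lambda\mapsto(\sum_{i\ge k}\lambda_i)_k$. Linear triangular operators of this kind underlie Gossez's example [5], the examples in [1], and Yang's counterexamples to the sum conjecture [10]. The advantage of the nonlinear map $M$ is that it sends all of $c_0$ into $\ell^1$.

**Lemma 3.** *The map $M:c_0\to\ell^1$ is continuous and monotone. Moreover, $\|M(s)\|_1=\|s\|_\infty$ and $\langle M(s),s\rangle\ge\frac12\|s\|_\infty^2$ for all $s\in c_0$.*

**Proof.** We have $|M(s)_k|=r_k(s)-r_{k+1}(s)$, and so $\sum_{k\ge n}|M(s)_k|=r_n(s)$. Each coordinate
$$M(s)_k=(s_k-r_{k+1}(s))_+-(-s_k-r_{k+1}(s))_+$$
is continuous in $s$. Hence $\limsup_{s'\to s}\|M(s')-M(s)\|_1\le2r_n(s)$ for every $n$, which proves continuity.

If $M(s)_k\neq0$, then $|s_k|=r_k(s)$. Thus, for $s,s'\in c_0$,
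$$M(s)_k(s_k-s_k')\ge|M(s)_k|\,a_k,\qquad\text{where } a_k:=r_k(s)-r_k(s').$$
Exchanging $s$ and $s'$, adding, and summing over $k$ yields
$$\langle M(s)-M(s'),s-s'\rangle\ge\sum_k(a_k-a_{k+1})a_k\ge\tfrac12\sum_k(a_k^2-a_{k+1}^2)=\tfrac12a_1^2 .$$
This proves monotonicity, and $s'=0$ gives the last assertion. □

We transfer $M$ to $X$ along a bounded sequence $(v_k)$. A second, optional, sequence $(y_j)$ serves to shrink $C_S$ without changing $\operatorname{Im}S$. For $j\in\mathbb N$ let
$$m_j(\sigma):=(\sigma-1)_+-j^{-2}(-\sigma-1)_+\qquad(\sigma\in\mathbb R).$$
This function is continuous and nondecreasing, and it vanishes on $[-1,1]$.

**Lemma 4.** *Let $(v_k)_{k\in\mathbb N}$ be a bounded sequence in $X$, and let $(y_j)_{j\in J}\subset X$, where $J=\emptyset$ or $J=\mathbb N$. Consider the closed subspaces*
$$N:=\{u^*\in X^*\mid\langle v_k,u^*\rangle\to0\},\qquad N_0:=\{u^*\in N\mid\langle y_j,u^*\rangle=0\ \ \forall j\in J\}.$$
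*Assume that*

(a) *the family formed by all the $v_k$ and $y_j$ has biorthogonal functionals $v_k^*,y_j^*\in X^*$;*

(b) *$|\langle y_j,u^*\rangle|\le\|u^*\|/j$ for all $j\in J$ and $u^*\in N$;*

(c) *every $x\in X$ annihilated by $N_0$ satisfies $x=\sum_{j\in J}\langle x,y_j^*\rangle y_j$, the series converging in norm.*

*Define $h:X^*\to[0,\infty]$ by $h(x^*):=\sum_{j\in J}m_j(\langle y_j,x^*\rangle)\langle y_j,x^*\rangle$. Then there is $S\in\mathfrak M(X)$ such that*
$$\operatorname{Im}S=N,\qquad \operatorname{dom}h\subset C_S\subset2\operatorname{dom}h .$$
*In particular, $C_S=X^*$ if $J=\emptyset$.*

**Proof.** By (a), $v_k^*\in N_0$ and $y_j^*\in N$. Let $V:X^*\to\ell^\infty$ be given by $Vx^*:=(\langle v_k,x^*\rangle)_k$. Define $A:N\to X$ and $S$ by
$$Au^*:=\sum_kM(Vu^*)_k\,v_k+\sum_{j\in J}m_j(\langle y_j,u^*\rangle)\,y_j,\qquad \operatorname{gph}S:=\{(Au^*,u^*)\mid u^*\in N\}.$$
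By (b), only the indices $j\le\|u^*\|$ contribute to the second sum. Together with Lemma 3, this shows that $A$ is continuous and $S$ is monotone. Clearly $\operatorname{Im}S=N$ and
$$\varphi_S(x,x^*)=\sup_{u^*\in N}\big[\langle x,u^*\rangle+\langle Au^*,x^*-u^*\rangle\big]. \tag{4}$$
For $x^*\in X^*$ and $u^*\in N$ we write $t:=Vx^*$, $\tau_j:=\langle y_j,x^*\rangle$, $s:=Vu^*$ and $\sigma_j:=\langle y_j,u^*\rangle$. Then
$$\langle Au^*,x^*-u^*\rangle=\langle M(s),t-s\rangle+\sum_{j\in J}m_j(\sigma_j)(\tau_j-\sigma_j). \tag{5}$$

*The inclusion $\operatorname{dom}h\subset C_S$.* Lemma 3 gives
$$\langle M(s),t-s\rangle\le\|s\|_\infty\|t\|_\infty-\tfrac12\|s\|_\infty^2\le\tfrac12\|t\|_\infty^2.$$
The product $m_j(\sigma)(\tau-\sigma)$ can be positive only when $\sigma$ lies between $0$ and $\tau$, so it never exceeds $m_j(\tau)\tau$. Hence $\varphi_S(0,x^*)\le\frac12\|t\|_\infty^2+h(x^*)$.

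*An expansion on $\operatorname{dom}\varphi_S$.* Let $\varphi_S(x,x^*)<\infty$. Put $\lambda_k:=\langle x,v_k^*\rangle$, $\mu_j:=\langle x,y_j^*\rangle$ and $K:=\varphi_S(x,x^*)+\|t\|_\infty+1$. By (4) and (5), $\langle x,u^*\rangle\le K$ whenever $u^*\in N_0$ and $\|Vu^*\|_\infty\le1$. By homogeneity,
$$|\langle x,u^*\rangle|\le K\|Vu^*\|_\infty\qquad\forall u^*\in N_0 .$$
Applying this to $\sum_{k\le n}(\operatorname{sgn}\lambda_k)v_k^*$ shows that $\lambda\in\ell^1$. Applying it to $u^*-\sum_{k\le n}s_kv_k^*$ and letting $n\to\infty$ shows that $\langle x,u^*\rangle=\sum_k\lambda_ks_k$ for all $u^*\in N_0$. So $N_0$ annihilates $x-\sum_k\lambda_kv_k$. From (a) and (c) we get $x=\sum_k\lambda_kv_k+\sum_j\mu_jy_j$, and consequently
$$\langle x,x^*\rangle=\sum_k\lambda_kt_k+\sum_{j\in J}\mu_j\tau_j, \tag{6}$$
where both series converge.

*The inclusion $C_S\subset2\operatorname{dom}h$.* Keep $(x,x^*)\in\operatorname{dom}\varphi_S$. Taking $u^*=\frac12\sum_{j\le n}\tau_jy_j^*$ in (4) gives
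$$\varphi_S(x,x^*)\ge\tfrac12\sum_{j\le n}\mu_j\tau_j+\sum_{j\le n}m_j(\tau_j/2)\,\tau_j/2 .$$
The first sum converges as $n\to\infty$, so $h(x^*/2)<\infty$.

*Maximality.* Let $(x,x^*)$ be monotonically related to $\operatorname{gph}S$. This means that $\varphi_S(x,x^*)\le\langle x,x^*\rangle$, so (6) holds. Consider
$$u_n^*:=\sum_{k<n}t_kv_k^*+\tfrac12t_nv_n^*+\sum_{j\in J,\ j\le n}\tau_jy_j^*\in N .$$
Here $s=(t_1,\dots,t_{n-1},t_n/2,0,\dots)$. Hence $M(s)_n=t_n/2$ and $M(s)_k=0$ for $k>n$, and the right-hand side of (5) equals $t_n^2/4$. By (4) and (6),
$$t_n^2/4\le\langle x,x^*\rangle-\langle x,u_n^*\rangle\to0 .$$
Thus $x^*\in N$. For $u^*\in N$ and $\theta>0$ we now have $\langle A(x^*+\theta u^*)-x,u^*\rangle\ge0$. Letting $\theta\to0$ shows that $N$ annihilates $Ax^*-x$. Since $N$ contains $N_0$ and all the $y_j^*$, (c) gives $x=Ax^*$. □

The vectors required by Lemma 4 come from the next result. It is a variant of the theorem of Davis and Johnson [2] on basic sequences with bounded partial sums, and we prove it in a form that covers finite and infinite $d(X)$ at once. We use the principle of local reflexivity [6]: if $E\subset X^{**}$ and $F\subset X^*$ are finite-dimensional subspaces and $\varepsilon>0$, there is a linear map $U:E\to X$ with $\|U\|\le1+\varepsilon$ which fixes the points of $E\cap X$ and satisfies $U\xi-\xi\in F^\perp$ for all $\xi\in E$.

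**Lemma 5.** *Let $X$ be nonreflexive and $I:=\{j\in\mathbb N\mid j\le d(X)\}$. There is a biorthogonal system $(e_{j,k},e_{j,k}^*)_{j\in I,\,k\ge j}$ in $X\times X^*$ such that*

(i) *the vectors $p_{j,k}:=\sum_{i=j}^ke_{j,i}$ satisfy $\|p_{j,k}\|\le1$;*

(ii) *$\sup_k\|e_{j,k}^*\|<\infty$ for every $j\in I$;*

(iii) *every $x$ in the closed linear span $Y$ of the $e_{j,k}$ satisfies $x=\sum_{k=1}^\infty\big(\sum_{j\in I,\,j\le k}\langle x,e_{j,k}^*\rangle e_{j,k}\big)$.*

**Proof.** Let $q:X^{**}\to X^{**}/X$ be the quotient map. We claim that for finite-dimensional subspaces $G\subset X^{**}/X$ and $F\subset X^*$ there is a linear map $R:G\to F^\perp\subset X^{**}$ with $qR=\operatorname{Id}_G$ and $\|R\|\le3$.

Indeed, take any linear $R_0:G\to X^{**}$ with $qR_0=\operatorname{Id}_G$, and a finite $\frac1{10}$-net $\Gamma$ in the unit sphere of $G$. For $g\in\Gamma$ choose $x_g\in X$ with $\|R_0g-x_g\|\le1.1$. Apply local reflexivity, with $\varepsilon=0.1$, to the span of $R_0G$ and the $x_g$. Put $R:=(\operatorname{Id}-U)R_0$. For $g\in\Gamma$ we have
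$$\|Rg\|=\|(\operatorname{Id}-U)(R_0g-x_g)\|\le2.31,$$
so $\|R\|\le2.31/0.9<3$. The other two properties are clear.

Choose a biorthogonal system $(g_j,g_j^*)_{j\in I}$ for $X^{**}/X$ with $\|g_j\|=1/6$. Let $G_k:=\operatorname{span}\{g_j\mid j\in I,\ j\le k\}$ and $F_1:=\{0\}$. Once $F_k$ is defined, let $R_k:G_k\to F_k^\perp$ be given by the claim, and set $H_k:=R_1G_1+\dots+R_kG_k$. Then choose a finite-dimensional subspace $F_{k+1}\supset F_k$ of $X^*$ such that $\|\xi\|\le2\|\xi|_{F_{k+1}}\|$ for all $\xi\in H_k$. Define
$$e_{j,k}:=(R_k-R_{k+1})g_j\in\ker q=X\qquad(j\in I,\ k\ge j).$$
Since $p_{j,k}=(R_j-R_{k+1})g_j$, (i) holds.

Consider a finite linear combination
$$x=\sum_{j,i} a_{j,i}e_{j,i}=\sum_i(R_i-R_{i+1})\gamma_i,\qquad\gamma_i:=\sum_ja_{j,i}g_j\in G_i.$$
Fix $k$, and put $x_k:=\sum_{i<k}(R_i-R_{i+1})\gamma_i$ and $\xi:=x_k+R_k\gamma_k$. Then $\xi\in H_k$, $x-\xi\in F_{k+1}^\perp$ and $q\xi=\gamma_k$. Therefore
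$$\|\gamma_k\|\le\|\xi\|\le2\|x\|,\qquad\|x_k\|\le\|\xi\|+3\|\gamma_k\|\le8\|x\| .$$
The first estimate gives $|a_{j,k}|\le2\|g_j^*\|\|x\|$. So the coefficient functionals are well defined, and their Hahn–Banach extensions $e_{j,k}^*$ satisfy (ii). By the second estimate, the partial sum operators in (iii) are uniformly bounded on $Y$. They converge pointwise to the identity on a dense subspace, hence on $Y$. □

Observe that $\langle p_{i,l},e_{j,k}^*\rangle$ equals $1$ if $i=j$ and $l\ge k$, and $0$ otherwise. So the functionals $p_{j,k}^*:=e_{j,k}^*-e_{j,k+1}^*$ are biorthogonal to the vectors $p_{j,k}$. By (ii) and density, $\lim_k\langle x,e_{j,k}^*\rangle=0$ for $x\in Y$. Hence, for $x\in Y$, $j\in I$ and $n\ge j$,
$$\big[\langle x,p_{j,k}^*\rangle=0\ \ \forall k\ge n\big]\quad\Longrightarrow\quad\big[\langle x,e_{j,k}^*\rangle=0\ \ \forall k\ge n\big]. \tag{7}$$

The closest predecessor of the next theorem is [1, Th. 3.6]. It assumes that there are $e\in X^{**}\setminus X$ and a bounded linear $B:X^*\to X$ with $\langle Bx^*,x^*\rangle=e(x^*)^2$, as happens for $X=c_0$. Under this assumption it produces a skew $S\in\mathfrak M(X)$ with $\operatorname{Im}S=\ker e$ and $C_S=X^*$, so that $\delta(S,O)=1$. We assume only nonreflexivity, and we attain the bound of Proposition 2.

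**Theorem 6.** *Let $X$ be nonreflexive. There is $S\in\mathfrak M(X)$ such that $D(S,O)$ is a closed linear subspace of codimension $d(X)$ in $X\times X^*$, while $\Phi(S,O)=X\times X^*$. Consequently, for every Banach space $X$,*
$$\max\{\delta(S,T)\mid S,T\in\mathfrak M(X)\}=\dim X^{**}/X .$$

**Proof.** Apply Lemma 4 with $J=\emptyset$ and with $(v_k)$ an enumeration of the vectors $p_{j,k}$. Condition (a) holds and (b) is void. To check (c), note that $N_0=N$ contains $Y^\perp$ and all the $p_{j,k}^*$. A vector annihilated by $N$ therefore lies in $Y$, and it is $0$ by (7) and Lemma 5(iii).

By (2), the resulting operator satisfies $D(S,O)=X\times N$ and $\Phi(S,O)=X\times X^*$. A finite combination $\sum_ja_je_{j,j}^*$ takes the value $a_j$ at $p_{j,k}$ for every $k\ge j$, so it belongs to $N$ only if all the $a_j$ vanish. Thus $N$ has codimension at least $d(X)$. Proposition 2 gives the reverse inequality. It also gives the displayed formula when $X$ is reflexive. □

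This example satisfies (1), even when $\delta(S,O)=\infty$. To violate (1) we choose for $N$ a subspace that is total but not norming. Davis and Lindenstrauss [3] showed that such subspaces exist exactly when $X$ is not quasi-reflexive. Tying a long vector $y_j$ to a small multiple of the sequence $(p_{j,k})_k$, as we do below, is a classical way of producing them; see the survey [7].

**Theorem 7.** *Let $X$ be a Banach space that is not quasi-reflexive. There is $S\in\mathfrak M(X)$ such that $D(S,O)$ is a closed linear subspace of $X\times X^*$, while $\operatorname{aff}\Phi(S,O)$ is not closed and $\operatorname{icr}\Phi(S,O)=\emptyset$.*

**Proof.** In Lemma 5 we now have $I=\mathbb N$. For $j\in\mathbb N$ and $k>j$ put
$$K_j:=j^2\|e_{j,j}^*\|,\qquad y_j:=K_jp_{j,j}=K_je_{j,j},\qquad v_{j,k}:=\frac{y_j-p_{j,k}/j}{K_j+1}.$$
Then $\|v_{j,k}\|\le1$. Enumerate the $v_{j,k}$ as a single sequence and take $J=\mathbb N$. We check the assumptions of Lemma 4.

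Condition (a) holds with
$$v_{j,k}^*:=-j(K_j+1)p_{j,k}^*,\qquad y_j^*:=K_j^{-1}p_{j,j}^*+j\,e_{j,j+1}^* .$$
For the $v_{j,k}^*$ this follows from the biorthogonality of $(p_{j,k},p_{j,k}^*)$. The functional $y_j^*$ takes the value $1$ at $y_j$ and the value $j$ at $p_{j,k}$ for $k>j$, so it vanishes at $v_{j,k}$. It also vanishes at every $p_{i,k}$ with $i\ne j$.

If $u^*\in N$, then $\lim_k\langle v_{j,k},u^*\rangle=0$ for each $j$. Thus $\langle y_j,u^*\rangle=j^{-1}\lim_k\langle p_{j,k},u^*\rangle$, which gives (b).

The space $N_0$ contains $Y^\perp$ and all the $p_{j,k}^*$ with $k>j$. If it annihilates $x$, then $x\in Y$, and (7) gives $\langle x,e_{j,k}^*\rangle=0$ for $k>j$. By Lemma 5(iii),
$$x=\sum_j\langle x,e_{j,j}^*\rangle e_{j,j}=\sum_j\langle x,y_j^*\rangle y_j,$$
which is (c).

Let $S$ be given by Lemma 4. Then $D(S,O)=X\times N$ is a closed linear subspace. By (2), it remains to prove that $\operatorname{aff}C_S$ is not closed and that $\operatorname{icr}C_S=\emptyset$.

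We have $m_j(\sigma)\sigma\ge\sigma^2/2$ for $\sigma\ge2$, and $m_j(\sigma)\sigma\ge\sigma^2/(2j^2)$ for $\sigma\le-2$. Also $m_j(\sigma)\sigma\le\sigma^2/j^2$ for $\sigma\le0$. With $\tau_j:=\langle y_j,x^*\rangle$, the inclusions $\operatorname{dom}h\subset C_S\subset2\operatorname{dom}h$ therefore yield
$$x^*\in C_S\quad\Longrightarrow\quad\sup_j\tau_j<\infty\ \text{ and }\ \tau_j/j\to0, \tag{8}$$
$$\tau_j\le0\ \ \forall j\ \text{ and }\ \sum_j(\tau_j/j)^2<\infty\quad\Longrightarrow\quad x^*\in C_S. \tag{9}$$
Let $f_j^*:=e_{j,j}^*/K_j$. These functionals are biorthogonal to the $y_j$, and $\|f_j^*\|=j^{-2}$.

By (9), $C_S$ contains $0$ and every $-f_j^*$. Hence $\operatorname{aff}C_S=\operatorname{span}C_S$ contains the partial sums of the convergent series $\sum_n2^nf_{2^n}^*$. The sum of this series has $\tau_j/j=1$ for $j=2^n$, so by (8) it is not in $\operatorname{span}C_S$. Thus $\operatorname{aff}C_S$ is not closed.

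Finally, let $x^*\in C_S$. By (8) there are indices $j_1<j_2<\cdots$ with $j_n\ge4^n$ and $|\tau_{j_n}|\le4^{-n}j_n$. The series
$$u^*:=-\sum_n2^{-n}j_nf_{j_n}^*$$
converges, and $u^*\in C_S$ by (9). For every $\varepsilon>0$,
$$\langle y_{j_n},x^*+\varepsilon(x^*-u^*)\rangle\ge2^{-n}j_n\big(\varepsilon-(1+\varepsilon)2^{-n}\big)\to\infty .$$
By (8), $x^*+\varepsilon(x^*-u^*)\notin C_S$. Hence $x^*\notin\operatorname{icr}C_S$. □

In Theorem 7 both requirements in the definition of the strong relative interior fail, so (1) cannot be rescued by dropping one of them from its conclusion.

**Corollary 8.** *For a Banach space $X$ the following are equivalent:*

(i) *$X$ is quasi-reflexive;*

(ii) *the implication (1) holds for all $S,T\in\mathfrak M(X)$;*

(iii) *${}^{ic}C_S\neq\emptyset$ for every $S\in\mathfrak M(X)$ whose range is a closed linear subspace.*

**Proof.** Proposition 2 gives (i) ⇒ (ii), formula (2) gives (ii) ⇒ (iii), and Theorem 7 gives (iii) ⇒ (i). □

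By contrast, the equalities that link $D(S,T)$ to $\Phi(S,T)$ in [11] and [12] extend to no larger class of spaces.

**Corollary 9.** *Each of the following equalities holds for all $S,T\in\mathfrak M(X)$ if and only if $X$ is reflexive:*
$$\overline{\operatorname{aff}}\,D(S,T)=\overline{\operatorname{aff}}\,\Phi(S,T),$$
$${}^{ic}\big(\operatorname{co}D(S,T)\big)={}^{ic}\Phi(S,T),$$
$$\operatorname{core}\big(\operatorname{co}D(S,T)\big)=\operatorname{core}\Phi(S,T).$$

**Proof.** For reflexive $X$ these are [11, Th. 2.4], [11, Th. 2.8] and [12, Cor. 7]. Otherwise all three fail for the pair of Theorem 6. □

When $X^*$ is separable, we can describe all the subspaces that occur in examples like that of Theorem 6. Lemma 1 turns out to be the only obstruction.

**Corollary 10.** *Let $X^*$ be separable and let $N$ be a closed linear subspace of $X^*$. There is $S\in\mathfrak M(X)$ with $\operatorname{Im}S=N$ and $C_S=X^*$ if and only if $N$ is weak\* dense in $X^*$.*

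**Proof.** Suppose that $S$ exists and that $N$ annihilates $u\in X$. Lemma 1 with $T=O$ and $w=(u,0)$ gives $\langle u,x^*\rangle\le0$ for all $x^*\in X^*$. So $u=0$, and $N$ is weak\* dense.

Conversely, let $N$ be weak\* dense. If $N=X^*$, take $\operatorname{gph}S=\{0\}\times X^*$. Otherwise, since $X^*/N$ is separable, we can write $N=\bigcap_{j\in\mathbb N}\ker\xi_j$ with $\xi_j\in X^{**}$ and $0<\|\xi_j\|<1/j$. By weak\* density, no $\xi_j$ lies in $X$. Fix a dense sequence $(x_n^*)$ in $X^*$ and a sequence $(j(n))$ that takes every value in $\mathbb N$ infinitely often.

Assume that biorthogonal $v_i\in X$ and $v_i^*\in N$ have been chosen for $i<n$. Since $\xi_{j(n)}\notin X$, there is $f^*\in X^*$ which vanishes at these $v_i$ and has $\xi_{j(n)}(f^*)\neq0$. Local reflexivity gives $v_n\in X$, with $\|v_n\|\le1/j(n)$, which agrees with $\xi_{j(n)}$ at
$$f^*,\quad x_1^*,\dots,x_n^*,\quad v_1^*,\dots,v_{n-1}^*.$$
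Then $\langle v_n,v_i^*\rangle=0$ for $i<n$, and $v_1,\dots,v_n$ are linearly independent. By weak\* density there is $v_n^*\in N$ which equals $1$ at $v_n$ and $0$ at $v_1,\dots,v_{n-1}$. This completes the inductive step.

For each $j$, the vectors $v_n$ with $j(n)=j$ converge weak\* to $\xi_j$. Together with $\|v_n\|\le1/j(n)$, this gives $N=\{x^*\mid\langle v_n,x^*\rangle\to0\}$. Lemma 4 applies with $J=\emptyset$, since (c) then says exactly that $N$ is weak\* dense. □

The operator constructed in Theorem 7 is nonlinear, and our method leaves the following question unanswered.

**Open problem.** Does every Banach space that is not quasi-reflexive carry $S,T\in\mathfrak M(X)$ with linear graphs for which (1) fails?
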